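# A short proof of the Wasserstein rate for global conditional distribution regression with functional responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan and Müller (2022) estimated the conditional law of a Gaussian functional response by global Fréchet regression. Their main theorem gives the Wasserstein rate $O_p(n^{-(\alpha-2)/(8\alpha)})$ under smoothness of order $\alpha>2$. We give an elementary proof based on a coupling by independent noise and a second moment calculation in the Haar basis. We assume independent and identically distributed observations, conditionally Gaussian responses on a compact interval, and square integrable predictors with nonsingular covariance. The conditional mean and covariance are affine in the predictor, and the covariance surfaces are uniformly Hölder smooth of order $\alpha>1$. At a fixed predictor level, the proof gives the rate $n^{-1/4}$ for the estimator that discards negative eigenvalues, and an example shows that this rate is attained. It gives the rate $n^{-1/8}$ for the estimator constrained to a Hölder bounded set of covariances containing the true one. Both rates are faster than the original rate for every $\alpha>2$.

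## 1 | INTRODUCTION

When a random curve $Y$ is regressed on a vector $X\in\mathbb R^p$, the predictor may affect the variation of the curve as well as its mean. This has led to methods that target the whole conditional law $\mathcal L(Y|X=x)$, either under Gaussian assumptions (Chen & Müller, 2014; Fan & Müller, 2022) or nonparametrically (Kundu & Linero, 2026). In the Gaussian case the law is described by a mean function and a covariance surface. Fan and Müller (2022) fit both by global Fréchet regression (Petersen & Müller, 2019). Their main result, Theorem 1, states that the fitted law converges in the 2-Wasserstein metric at the rate $n^{-(\alpha-2)/(8\alpha)}$, provided that the two linear models hold and the functions involved have smoothness $\alpha>2$.

Their approach uses M-estimation to control the covariance in the Frobenius norm and then passes to the Wasserstein metric. (This description rests on their main text; the online supplement with the proofs was not available to us.) In infinite dimensions the passage needs further work, because Wasserstein convergence of centered Gaussian laws corresponds to convergence of covariances in the stronger trace norm (Masarotto et al., 2019; see also Minh, 2021).

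We work in the trace norm from the start. Two centered Gaussian laws can be made equal by adding independent noise to each, and the total variance required is the trace norm of the difference of their covariances. The trace norm of the estimation error is in turn at most the sum of its norms on the Haar functions, and each summand is the error of an ordinary sample mean. The argument needs no entropy bounds, empirical process theory, perturbation theory for eigenfunctions, operator square roots, or formula for the optimal transport cost. Under the assumptions listed in the abstract, it gives the rate $n^{-1/4}$ or $n^{-1/8}$, according to how nonnegative definiteness is enforced.

The ingredients have precedents. Proposition 1 below is known with a better constant, as a consequence of the inequality of Powers and Størmer (1970) and the Procrustes form of the Wasserstein distance (Masarotto et al., 2019). The coupling for two ordered covariance matrices is Lemma 2.2 of Kressner et al. (2020). Comparing two operators through a common upper bound is a device from Ozawa's proof of a trace inequality, presented in Jakšić et al. (2012). Root-$n$ behavior of sample covariance operators in the trace norm, under a summability condition on coordinates, is due to Mas (2006), and our moment bound is of the same kind. That Hölder regularity of a kernel controls its trace norm is classical (Stinespring, 1958). Our contribution is to combine these ideas into a short proof for the regression estimator, including the effect of the estimated residuals.

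Section 2 describes the estimators, and Section 3 states the results and derives the theorem of Fan and Müller from them. Section 4 gives the example in which the rate $n^{-1/4}$ is attained, and Section 5 discusses the scope of the argument. The proofs are in the Appendix and use no result of the original article.

## 2 | MEAN AND COVARIANCE ESTIMATES

### 2.1 | Background and notation

After rescaling, the responses lie in $L^2=L^2[0,1]$, with norm $\|\cdot\|$. We identify kernels with their integral operators and write $(f\otimes g)(s,t)=f(s)g(t)$. The Frobenius and trace norms satisfy $\|T\|_F\le\|T\|_1$, and $\|f\otimes g\|_1=\|f\|\|g\|$. A compact self-adjoint operator has positive and negative parts $T_\pm$, with $T=T_+-T_-$ and $\|T\|_1=\operatorname{tr}T_++\operatorname{tr}T_-$.

Let $\mathcal G(m,A)$ be the Gaussian law on $L^2$ with mean $m$ and covariance $A$. The 2-Wasserstein distance $d_w$ between two laws is the infimum of $(E\|U-V\|^2)^{1/2}$ over all their couplings $(U,V)$. It is a metric (Villani, 2008, Chapter 6).

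Given observations $(X_i,Y_i)$, $i=1,\dots,n$, put
$$
z(u)=(1,u^T)^T,\qquad z_i=z(X_i)=(z_{i0},\dots,z_{ip})^T,\qquad S_n=n^{-1}\sum_i z_iz_i^T .
$$
With $\hat\Sigma=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^T$, the global Fréchet weights are the least squares weights
$$
w_i(u)=1+(X_i-\bar X)^T\hat\Sigma^{-1}(u-\bar X)=z(u)^TS_n^{-1}z_i. \tag{1}
$$
They reproduce affine functions, since $n^{-1}\sum_iw_i(u)z_i=z(u)$. In particular, they average to one.

Consequently, for elements $V_i$ of a Hilbert space, the Fréchet criterion $n^{-1}\sum_iw_i(u)\|V_i-\omega\|^2$ differs by a constant from $\|\bar V-\omega\|^2$, where $\bar V=n^{-1}\sum_iw_i(u)V_i$. A minimizer $\hat V$ over a set $\Omega$ is thus a point of $\Omega$ nearest to $\bar V$, and the triangle inequality gives
$$
\|\hat V-v\|\le 2\|\bar V-v\|\qquad\text{for every }v\in\Omega. \tag{2}
$$
As in the original article, minimizers are taken to exist, and we use measurable choices. We do not require uniqueness or convexity.

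### 2.2 | Estimating the mean

For a target set $\Omega_M\subset L^2$, the Fréchet estimate $\hat\mu(u)$ is a point of $\Omega_M$ nearest to
$$
\bar\mu(u)=n^{-1}\sum_iw_i(u)Y_i .
$$
The choice $\Omega_M=L^2$ is allowed and gives ordinary least squares.

### 2.3 | Estimating the covariance

With residuals $r_i=Y_i-\hat\mu(X_i)$, let
$$
\bar C(x)=n^{-1}\sum_iw_i(x)\,r_i\otimes r_i .
$$
Since weights can be negative, this operator need not be a covariance. Fan and Müller define their estimate by minimizing the Fréchet criterion over a set $\Omega_C$ of covariance surfaces, and they compute it by discarding negative eigenvalues. The two prescriptions can differ when $\Omega_C$ carries a smoothness constraint, so we treat both:
$$
\hat C_+(x)=\{\bar C(x)\}_+,\qquad \hat C_\Omega(x)\in\operatorname*{arg\,min}_{A\in\Omega_C}\|\bar C(x)-A\|_F .
$$

## 3 | ASYMPTOTIC PROPERTIES

Fix $D>0$ and $0<\gamma\le1$. Let $\mathcal K$ be the class of symmetric, nonnegative definite, continuously differentiable kernels $A$ on $[0,1]^2$ with
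$$
|A|\le D,\qquad |\partial_1A|\le D,\qquad |\partial_1A(s,t)-\partial_1A(s,t')|\le D|t-t'|^\gamma . \tag{3}
$$
For $\alpha>1$, every covariance surface in the Hölder ball $C_D^\alpha([0,1]^2)$ (van der Vaart & Wellner, 1996, Section 2.7) belongs to $\mathcal K$ with $\gamma=\min(\alpha-1,1)$. Our assumptions are as follows.

**(B0)** The $(X_i,Y_i)$ are independent copies of $(X,Y)$, with $E|X|^2<\infty$ and $\operatorname{Var}(X)$ invertible. There is a set $\mathcal X$ with $P(X\in\mathcal X)=1$ such that $\mathcal L(Y|X=u)=\mathcal G(\mu(u),C(u))$ for all $u\in\mathcal X$.

**(B1)** The maps $u\mapsto\mu(u)$ and $u\mapsto C(u)$ are affine on $\mathcal X$.

**(B2)** For all $u\in\mathcal X$, $\mu(u)\in\Omega_M$ and $C(u)\in\mathcal K$.

The first proposition is deterministic, and the second contains all of the stochastic analysis.

**Proposition 1.** *For $m,m'\in L^2$ and nonnegative trace class operators $A,B$,*
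$$
d_w\big(\mathcal G(m,A),\mathcal G(m',B)\big)\le\|m-m'\|+\big(2\|A-B\|_1\big)^{1/2}.
$$

**Proposition 2.** *Under (B0)–(B2), for each fixed $x\in\mathcal X$,*
$$
\|\hat\mu(x)-\mu(x)\|=O_p(n^{-1/2}),\qquad \|\bar C(x)-C(x)\|_1=O_p(n^{-1/2}).
$$

Together they yield the rates for the fitted conditional laws.

**Theorem 1.** *Assume (B0)–(B2) and fix $x\in\mathcal X$.*

*(i) The estimate that discards negative eigenvalues satisfies*
$$
d_w\big(\mathcal L(Y|X=x),\,\mathcal G(\hat\mu(x),\hat C_+(x))\big)=O_p(n^{-1/4}).
$$

*(ii) If $C(x)\in\Omega_C\subset\mathcal K$, the constrained estimate satisfies*
$$
d_w\big(\mathcal L(Y|X=x),\,\mathcal G(\hat\mu(x),\hat C_\Omega(x))\big)=O_p(n^{-1/8}).
$$

This contains Theorem 1 of Fan and Müller (2022). Their sampling framework and their Gaussian assumption (A0) give (B0). They assume that $\mu$ and $C$ equal the population Fréchet fits, and their theorem spells this out as the validity of the two linear models, which is (B1). The population fits lie in $\Omega_M$ and $\Omega_C$, and their assumption (A1) places $\Omega_C$ in $C_D^\alpha$. This gives (B2) and the condition in (ii). Since $(\alpha-2)/(8\alpha)<1/8$ for every $\alpha>2$, their rate follows for either version of the estimator.

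Assumption (A1) also asks that $Y\in C_D^\alpha$ almost surely, which we do not use. Dropping this requirement matters: a bounded Gaussian variable is constant, so together with (A0) it forces $C(X)=0$ almost surely. Assumptions (B0)–(B2) cover that case as well as responses with nondegenerate conditional laws.

*Remark.* For convex target sets one can check directly that equality with the population fits forces linearity. Let $v$ stand for $\mu$ or $C$, let $\Omega$ be its target set, and let $\ell$ be the population least squares affine fit to $v(X)$. The population Fréchet fit at $u$ is the point of $\Omega$ nearest to $\ell(u)$. If this point is $v(u)$, then $\langle v(X)-\ell(X),v(X)-\omega\rangle\le0$ for any fixed $\omega\in\Omega$. The residual $v(X)-\ell(X)$ is orthogonal in expectation to affine functions of $X$, so taking expectations gives $v(X)=\ell(X)$ almost surely.

## 4 | ILLUSTRATION OF THE RATE

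The exponent in Theorem 1(i) cannot be increased under (B0)–(B2). Let $X$ be uniform on $\mathcal X=[0,1]$, and let $Y(t)=X^{1/2}\theta$, where $\theta\sim N(0,1)$ is independent of $X$. Take $\Omega_M=L^2$ and $x=0$. Then $\mu(u)=0$ and $C(u)$ is the constant kernel $u$, so the assumptions hold and the target law is the point mass at zero.

All curves and kernels are constant, and we identify them with their values. Write $\hat\mu(u)=z(u)^Tb_n$, where $b_n=O_p(n^{-1/2})$. We expand $r_i^2=(Y_i-z_i^Tb_n)^2$ and use $n^{-1}\sum_iY_iz_iz_i^T=O_p(n^{-1/2})$ and $\sum_iw_i(0)X_i=0$. This gives
$$
\bar C(0)=z(0)^TS_n^{-1}\,n^{-1}\sum_iz_iX_i(\theta_i^2-1)+O_p(n^{-1}).
$$
As $z(0)^TS_n^{-1}\to(4,-6)$, the variable $n^{1/2}\bar C(0)$ converges in distribution to a centered normal variable $N$ with variance $2E\{X^2(4-6X)^2\}=16/15$. The squared Wasserstein error equals $\hat\mu(0)^2+\max\{\bar C(0),0\}$. Hence $n^{1/4}$ times the error converges in distribution to $\max(N,0)^{1/2}$, which is positive with probability $1/2$.

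## 5 | DISCUSSION

Gaussianity of the responses is used only to identify the target law and to bound one fourth moment. Smoothness is used only through the two Haar estimates in Lemma 1. For the estimator that discards negative eigenvalues, no truncation level has to be chosen anywhere in the proof.

The results are pointwise in $x$ and concern the global estimator. We do not treat the local estimator or the prediction bands of Fan and Müller (2022). The example in Section 4 concerns one estimator at a boundary point and is not a minimax bound, and we do not claim that the exponent $1/8$ in Theorem 1(ii) is optimal.

## APPENDIX: PROOFS

### A.1 | Proof of Proposition 1

Adding independent $\mathcal G(0,R)$ noise couples $\mathcal G(m,A)$ with $\mathcal G(m,A+R)$ at mean squared cost $\operatorname{tr}R$. Put $\Delta=A-B$. Then $A+\Delta_-=B+\Delta_+$, so adding noise with covariance $\Delta_-$ to the first law and $\Delta_+$ to the second produces two laws that differ by a translation. By the triangle inequality, the distance is at most
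$$
(\operatorname{tr}\Delta_-)^{1/2}+\|m-m'\|+(\operatorname{tr}\Delta_+)^{1/2}\le\|m-m'\|+(2\|\Delta\|_1)^{1/2}.\qquad\square
$$

### A.2 | An auxiliary result

Let $h_1,h_2,\dots$ be the Haar basis of $L^2$ in its usual order. Thus $h_1=1$, and for $k\ge2$ we have $h_k=(2\delta)^{-1/2}(1_I-1_{I+\delta})$ for a dyadic interval $I$ of length $\delta\le1/k$. Writing a bounded operator as $T=\sum_k(Th_k)\otimes h_k$ shows that
$$
\|T\|_1\le\sum_k\|Th_k\|. \tag{4}
$$

**Lemma 1.** *For $A\in\mathcal K$ and $k\ge1$,*
$$
\|Ah_k\|\le Dk^{-3/2},\qquad \langle Ah_k,h_k\rangle\le Dk^{-2-\gamma}.
$$
*In particular, $\operatorname{tr}A\le2D$.*

*Proof.* The case $k=1$ follows from $|A|\le D$. For $k\ge2$,
$$
(Ah_k)(s)=(2\delta)^{-1/2}\int_I\{A(s,t)-A(s,t+\delta)\}\,dt,
$$
$$
\langle Ah_k,h_k\rangle=(2\delta)^{-1}\int_I\int_I\int_s^{s+\delta}\{\partial_1A(v,t+\delta)-\partial_1A(v,t)\}\,dv\,ds\,dt .
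$$
By (3) and symmetry, the two integrands are bounded in absolute value by $D\delta$ and $D\delta^\gamma$. The two expressions are therefore bounded by $D\delta^{3/2}$ and $D\delta^{2+\gamma}$, and $\delta\le1/k$. Summing the second bound over $k$ gives the trace bound. $\square$

### A.3 | Proof of Proposition 2

Write $e_i=Y_i-\mu(X_i)$ and $\zeta=E|z_1|^2<\infty$. By the law of large numbers, $S_n$ converges to an invertible matrix, so $\kappa_n=\|S_n^{-1}\|_{\rm op}=O_p(1)$.

We use two elementary facts. Since the weights (1) reproduce affine functions, for elements $V_i$ of any normed space and any affine map $v$,
$$
\Big\|n^{-1}\sum_iw_i(u)V_i-v(u)\Big\|\le\kappa_n|z(u)|\sum_{j=0}^p\Big\|n^{-1}\sum_iz_{ij}\{V_i-v(X_i)\}\Big\|. \tag{5}
$$
Also, if $\xi_i=\xi(X_i,Y_i)$ is square integrable with values in $L^2$, then computing the second moment gives
$$
E\Big\|n^{-1}\sum_i\{\xi_i-E(\xi_i|X_i)\}\Big\|\le n^{-1/2}\big(E\|\xi_1\|^2\big)^{1/2}. \tag{6}
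$$

*Step 1: The mean.* By Lemma 1, $E(\|e_1\|^2|X_1)=\operatorname{tr}C(X_1)\le2D$. Apply (5) with $V_i=Y_i$ and $v=\mu$, and apply (6) with $\xi_i=z_{ij}e_i$, for which $E\|\xi_1\|^2\le2D\zeta$. Together with (2), this gives
$$
\|\hat\mu(u)-\mu(u)\|\le\rho_n|z(u)|\quad\text{for all }u\in\mathcal X, \tag{7}
$$
where $\rho_n=O_p(n^{-1/2})$ does not depend on $u$. This proves the first claim.

*Step 2: The covariance with true errors.* Let
$$
C^\circ=n^{-1}\sum_iw_i(x)\,e_i\otimes e_i,\qquad T_j=n^{-1}\sum_iz_{ij}\{e_i\otimes e_i-C(X_i)\}.
$$
For centered Gaussian variables $a,b$, the Cauchy–Schwarz inequality gives $E(a^2b^2)\le3E(a^2)E(b^2)$. Expanding $\|e_1\|^2$ in the Haar basis and using Lemma 1, we obtain
$$
E\big(\|e_1\|^2\langle e_1,h_k\rangle^2\,\big|\,X_1\big)\le3\operatorname{tr}C(X_1)\,\langle C(X_1)h_k,h_k\rangle\le6D^2k^{-2-\gamma}.
$$
Now $T_jh_k$ is the centered average in (6) for $\xi_i=z_{ij}\langle e_i,h_k\rangle e_i$. Hence, by (4),
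$$
E\|T_j\|_1\le\sum_kE\|T_jh_k\|\le D(6\zeta/n)^{1/2}\sum_kk^{-1-\gamma/2}=O(n^{-1/2}).
$$
Applying (5) in the trace norm, with $V_i=e_i\otimes e_i$ and $v=C$, gives $\|C^\circ-C(x)\|_1=O_p(n^{-1/2})$.

*Step 3: Replacing errors by residuals.* By (7), $\|r_i-e_i\|\le\rho_n|z_i|$. Therefore
$$
\|r_i\otimes r_i-e_i\otimes e_i\|_1\le\rho_n|z_i|\big(2\|e_i\|+\rho_n|z_i|\big).
$$
Since $|w_i(x)|\le\kappa_n|z(x)||z_i|$,
$$
\|\bar C(x)-C^\circ\|_1\le\kappa_n|z(x)|\,\rho_n\cdot n^{-1}\sum_i|z_i|^2\Big(2\|e_i\|+\rho_n\max_{l\le n}|z_l|\Big).
$$
Here $E(|z_1|^2\|e_1\|)\le(2D)^{1/2}\zeta$, and $\max_l|z_l|\le(\sum_l|z_l|^2)^{1/2}=O_p(n^{1/2})$. The last average is thus $O_p(1)$, and the right side is $O_p(n^{-1/2})$. With Step 2, this proves the second claim. $\square$

### A.4 | Proof of Theorem 1

We suppress the argument $x$ and put $\varepsilon_n=\|\bar C-C\|_1$. By Proposition 2, both $\varepsilon_n$ and $\|\hat\mu-\mu\|$ are $O_p(n^{-1/2})$.

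(i) Let $(v_l)$ be orthonormal eigenvectors of $\bar C$ for its negative eigenvalues, counted with multiplicity. Since $C$ is nonnegative,
$$
\|\hat C_+-\bar C\|_1=-\sum_l\langle\bar Cv_l,v_l\rangle\le\sum_l\langle(C-\bar C)v_l,v_l\rangle\le\varepsilon_n .
$$
Thus $\|\hat C_+-C\|_1\le2\varepsilon_n$, and Proposition 1 gives the rate $n^{-1/4}$.

(ii) Put $\Delta=\hat C_\Omega-C$. By (2), $\|\Delta\|_F\le2\|\bar C-C\|_F\le2\varepsilon_n$. Both kernels lie in $\mathcal K$, so Lemma 1 gives $\|\Delta h_k\|\le2Dk^{-3/2}$. Split the sum in (4) at $m=\lceil n^{1/2}\rceil$ and apply the Cauchy–Schwarz inequality to its first $m$ terms. Then
$$
\|\Delta\|_1\le m^{1/2}\|\Delta\|_F+2D\sum_{k>m}k^{-3/2}\le2m^{1/2}\varepsilon_n+4Dm^{-1/2}=O_p(n^{-1/4}).
$$
Proposition 1 gives the rate $n^{-1/8}$. $\square$
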